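# Optimal mean-square cost outside an event of small probability: the sharp sample size for convex residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $E[g(x,\delta)^2]$ over a closed convex subset of $\mathbb R^n$, where $g$ is finite, nonnegative and convex in $x$, and $\delta$ is random with unknown law. Least squares with stochastic uncertainty is the basic case. Our only further hypothesis ensures that sampled programs attain their minima; it holds on compact sets and for unconstrained least squares. We assume no bound on the data, no moments, no Lipschitz constant and no finite P-dimension. We prove that $O((n+\ln(1/\alpha))/\varepsilon)$ samples suffice to find, with probability $1-\alpha$, a point whose expected cost, after an event of probability $\varepsilon$ is discarded, does not exceed the optimal expected cost. This order is optimal, and discarding is unavoidable. Thus the sample size of the scenario approach to worst-case design also suffices for mean-square design. The method replaces squares by hinge functions with random thresholds. It can be implemented with an expected number of convex programs polynomial in $1/\alpha$. The absolute constants are large.

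*Keywords:* Least squares; Stochastic programming; Scenario approach; Randomized algorithms; Sample complexity

## 1. Introduction

Many estimation and design problems under uncertainty ask for a point $x$ of a convex set $X\subseteq\mathbb R^n$ that makes the mean-square cost

$$\phi(x)\doteq E[g(x,\delta)^2]$$

small. The residual $g\ge0$ is convex in $x$, and the uncertainty $\delta\sim P$ is accessible through independent samples. We write $\phi^*\doteq\inf_X\phi$.

Calafiore and Dabbene [1] treated the least-squares (LS) residual $g=\|A(\delta)x-y(\delta)\|$, with arbitrary nonlinear dependence on $\delta$. They showed that the empirical minimizer has error at most $\varepsilon V$, with probability $1-\alpha$, after $O(\varepsilon^{-2}(n\ln(1/\varepsilon)+\ln(1/\alpha)))$ samples. Here $V$ is the largest variation of the cost on an a-priori ball, which must contain both the true and the empirical minimizer. One rare value of $\delta$ can make $V$ arbitrarily large. The proof also needs a finite P-dimension, which convexity alone does not provide.

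Worst-case design has a theory free of both restrictions. In the scenario approach [2,3], $O((n+\ln(1/\alpha))/\varepsilon)$ samples yield a point that achieves the optimal worst-case cost outside an event of probability $\varepsilon$. The structure behind this result is convexity. We ask whether the same is true of the optimal *average* cost.

Define the trimmed cost

$$\phi_\varepsilon(x)\doteq\min\{E[g(x,\delta)^2\,1_{\delta\notin\mathcal O}]:\ P(\mathcal O)\le\varepsilon\}.$$

Our main result, Theorem 2, applies to every finite nonnegative convex residual satisfying the attainment condition of Section 1.1, and to every $P$. It states that $N\ge C(n+\ln(1/\alpha))/\varepsilon$ samples give a point $\hat x\in X$ with

$$\Pr\{\phi_\varepsilon(\hat x)\le\phi^*\}\ge1-\alpha. \tag{1}$$

No error term or scale parameter appears in (1). The benchmark $\phi^*$ can even be replaced by $\inf_X\phi_{\varepsilon/24}$, which is always finite. To our knowledge, (1) is new even for scalar LS.

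Earlier guarantees for the untrimmed cost restrict the distribution or the cost. Robust linear regression uses moment conditions [4,5]. Arbitrary regressors are allowed by Forster and Warmuth [6] and by Mourtada, Vaškevičius and Zhivotovskiy [7]. The latter, which is the closest statistical work, assumes $E[y^2\mid A]\le1$ and constructs a nonlinear predictor with excess risk $O((n\ln(N/n)+\ln(1/\alpha))/N)$. Carè, Garatti and Campi [8] give distribution-free coverage bounds for the cost of the LS solution, without comparing it with $\phi^*$. For general convex costs, empirical minimization is understood under Lipschitz assumptions [9]. Without them it can fail at every sample size, even for bounded costs with $n=2$ [10].

Our method therefore uses an empirical minimizer only as a pilot. It then replaces each square by a random hinge with the same expectation. At most $n$ hinges can have their corners at the solution, and this count bounds the total influence of the samples on their own residuals. The corresponding count for linear residuals is familiar from quantile regression [11], and stabilization by random perturbation is familiar from online learning [12]. We also use Helly's theorem as in [2], and a decoupling argument in the spirit of stable compression [13]. The pilot combines least trimmed squares [14] with Audibert's star procedure [15].

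Section 1.1 fixes the notation. Section 2 gives the lower bound. Section 3 presents the algorithm and proves the main theorem. Section 4 reduces the computation to convex programs, Section 5 gives examples, and Section 6 concludes.

### 1.1. Notation and assumptions

The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $g:\mathbb R^n\times\Delta\to[0,\infty)$ is convex in $x$ and measurable in $\delta$. For i.i.d. samples $\delta^{(1)},\dots,\delta^{(N)}$ we put $g_i(x)\doteq g(x,\delta^{(i)})$. For a function $h$ on $\Delta$ we put $h_i\doteq h(\delta^{(i)})$, and inside a Euclidean norm $h$ denotes the vector $(h_i)$.

**Assumption 1.** For every finite collection of samples, the set $\{z:\text{ some }x\in X\text{ has }g_i(x)\le z_i\text{ for all }i\}$ is closed.

This serves only to guarantee that minima are attained. It holds if $X$ is compact. It also holds if $X$ is polyhedral, for instance $X=\mathbb R^n$, and $g(\cdot,\delta)$ is a norm of an affine function, because affine images of polyhedra are closed.

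By *the solution* of a convex program we mean its minimizer of least Euclidean norm. As is customary, we take the measurability of selected optimizers for granted. The symbol $E$ refers to $\delta$, while $\Pr$ and $\mathbb E$ refer to the samples and the algorithm. The letter $C$ denotes an absolute constant.

We allow atoms of $P$ to be split, by appending to $\delta$ an independent uniform coordinate that $g$ ignores. The *$\varepsilon$-level* of $x$ is $t\doteq\inf\{s\ge0:P(g(x,\delta)>s)\le\varepsilon\}$. An *$\varepsilon$-tail* of $x$ is an event $\mathcal O$ of probability $\varepsilon$ with $g(x,\cdot)\ge t$ on $\mathcal O$ and $g(x,\cdot)\le t$ elsewhere. Then

$$\phi_\varepsilon(x)=E[g(x,\delta)^21_{\delta\notin\mathcal O}]=E[\min(g(x,\delta),t)^2]-\varepsilon t^2. \tag{2}$$

We often use the projection inequality: if $v^\circ$ is the point of least norm in a convex set containing $v$, then

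$$\|v^\circ\|^2+\|v-v^\circ\|^2\le\|v\|^2. \tag{3}$$

## 2. A lower bound for scalar least squares

A simple special case shows how many samples (1) requires.

**Theorem 1.** *Let $0<\varepsilon\le1/4$ and $0<\alpha\le1/2$. Suppose a procedure achieves (1) for $X=\mathbb R^n$, $g=|Ax-y|$ and every distribution of $\delta=(A,y)\in\mathbb R^{1,n}\times\mathbb R$. Then $N\ge(n+\ln(1/\alpha))/(12\varepsilon)$.*

**Proof.** Draw $\theta$ uniformly from $[0,1]^n$. Let $(A,y)=(e_j^{\mathrm T},\theta_j)$ with probability $2\varepsilon/n$ for each $j$, and let $(A,y)=(0,0)$ otherwise. Then $\phi^*=0$, and success requires $\hat x_j=\theta_j$ for at least $n/2$ indices. An unobserved coordinate is almost surely missed. Hence at least $n/2$ samples must be nonzero, with probability at least $1-\alpha$.

Markov's inequality gives $n\le8\varepsilon N$. The event that all samples are zero gives $e^{-4\varepsilon N}\le(1-2\varepsilon)^N\le\alpha$. Adding the two bounds proves the claim. □

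**Remark 1.** If the nonzero samples in this example are made very rare and very large, the untrimmed error is arbitrarily large for any given $N$. Discarding an event is therefore necessary.

The square matters too. On $X=[0,1]$, let $g$ equal $|x|$ or $|1-x|$, with probabilities $1/2\pm2\varepsilon$. The optimal value of $E[g]$ is $1/2-2\varepsilon$, while every point in the wrong half of $X$ has trimmed mean at least $1/2-\varepsilon$. The analogue of (1) for $E[g]$ would thus reveal the sign of the bias, which takes order $\varepsilon^{-2}$ samples at confidence $2/3$.

## 3. Random threshold approach to mean-square minimization

Fix $\varepsilon\in(0,1)$ and $L\ge1$, and put

$$\eta\doteq10^{-4},\qquad\rho\doteq\eta^2,\qquad k\doteq\lfloor\varepsilon N/5\rfloor .$$

Throughout this section we assume that

$$k\ge\rho^{-2}(n+L). \tag{4}$$

A *pilot* is a vector $\bar v\in\mathbb R_+^N$ together with an index set $T_0$, $|T_0|\le2k$, such that some $\bar x\in X$ satisfies $g_i(\bar x)\le\bar v_i$ for all $i\notin T_0$. It may depend on the samples in any way.

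**Algorithm 1.** *The input consists of the samples and a pilot.*

1. *Let $T$ be the union of $T_0$ and the indices of the $k$ largest entries of $\bar v$. Let $I$ be the complement of $T$.*

2. *For $\xi=(x,\mu)$ define*
$$\Phi(\xi)\doteq\sum_{i\in I}g_i(x)^2+k\mu^2,\qquad \mathcal K\doteq\{\xi\in X\times\mathbb R_+:\ g_i(x)\le\mu,\ i\in I\}.$$
*Let $\xi^\circ=(x^\circ,M)$ be the solution of $\min_{\mathcal K}\Phi$. Let $S$ be the integer power of two in $[2M,4M)$, with $S=0$ if $M=0$. Put $\mathcal K_S\doteq\mathcal K\cap\{\mu\le S\}$.*

3. *Form $R\subseteq I$ by including each index independently with probability $\rho$. Draw independent $u_1,\dots,u_N$, uniform on $[0,1]$. Define*
$$\Phi_R(\xi)\doteq\frac1\rho\sum_{i\in R}g_i(x)^2+k\mu^2,\qquad \Psi(\xi)\doteq\frac{2S}\rho\sum_{i\in R}(g_i(x)-Su_i)_++k\mu^2 .$$
*Let $\hat\xi=(\hat x,\hat\mu)$ be the solution of $\min_{\mathcal K_S}\Psi$.*

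4. *Compute the nonnegative numbers*
$$Y\doteq\Phi(\hat\xi)-\Phi(\xi^\circ),\qquad G\doteq\Phi_R(\xi^\circ)-\min_{\mathcal K_S}\Phi_R .$$
*If $Y+G\le4nS^2/\rho$, accept the trial and return $\hat x$. Otherwise go back to Step 3.*

### 3.1. Properties of one trial

The first lemma contains the main idea.

**Lemma 1** (Random thresholds). *For any fixed samples and pilot, $\mathbb E[Y+G]\le2nS^2/\rho$. Hence each trial is accepted with probability at least $1/2$.*

**Proof.** If $S=0$, then $Y=G=0$. Assume $S>0$. For $0\le z\le S$ we have $2S\,\mathbb E(z-Su_i)_+=z^2$. Therefore $\mathbb E[\Psi\mid R]=\Phi_R$ and $\mathbb E\Phi_R=\Phi$ on $\mathcal K_S$, and

$$\mathbb E[Y+G]=\mathbb E\Phi(\hat\xi)-\mathbb E\min_{\mathcal K_S}\Phi_R\le\mathbb E[\Phi(\hat\xi)-\Psi(\hat\xi)]. \tag{5}$$

Fix $i\in I$ and condition on the random choices for all other indices. Let $F$ be $\Psi$ without its $i$th term. Let $\xi^b$ and $\xi^a$ be the solutions on $\mathcal K_S$ for the objectives $F$ and $F+(2S/\rho)g_i$. Let $b_i$ and $a_i$ be the values of $g_i$ at these points. Adding the two optimality inequalities shows that $0\le a_i\le b_i\le S$.

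If $i\notin R$, then $g_i(\hat x)=b_i$. If $i\in R$ and $s=Su_i$, we claim that

$$g_i(\hat x)=\begin{cases}a_i,&s\le a_i,\\ s,&a_i<s<b_i,\\ b_i,&s\ge b_i.\end{cases} \tag{6}$$

Indeed, $\Psi$ is the maximum of $F$ and $F+(2S/\rho)(g_i-s)$. If $s\ge b_i$, it agrees with the first function at $\xi^b$, so $\hat\xi=\xi^b$. If $s\le a_i$, it agrees with the second at $\xi^a$, so $\hat\xi=\xi^a$.

Now let $a_i<s<b_i$ and suppose that $g_i(\hat x)<s$. Then $\Psi=F$ near $\hat\xi$, and $\hat\xi\ne\xi^b$. A short step towards $\xi^b$ either lowers $\Psi$, or keeps it constant and lowers the norm. This is impossible. A step towards $\xi^a$ excludes $g_i(\hat x)>s$ in the same way, proving (6).

By (6), the $i$th term of $\Psi(\hat\xi)$ has conditional mean $2\int_0^{a_i}(a_i-s)\,ds=a_i^2$, while $g_i(\hat x)\le b_i$ always. Thus (5) gives

$$\mathbb E[Y+G]\le\sum_{i\in I}\mathbb E[b_i^2-a_i^2]\le2S\sum_{i\in I}\mathbb E[b_i-a_i].$$

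Also by (6), the event $g_i(\hat x)=Su_i$ has probability at least $\rho\,\mathbb E[b_i-a_i]/S$.

For any set $J$ of $n+1$ indices, the map $x\mapsto(g_i(x))_{i\in J}$ is locally Lipschitz, so its image in $\mathbb R^{n+1}$ has measure zero. Almost surely, then, at most $n$ of the events $g_i(\hat x)=Su_i$ occur. It follows that $\sum_I\mathbb E[b_i-a_i]\le nS/\rho$, which proves the bound. The last assertion is Markov's inequality. □

The next lemma shows that the scale and the output can be recovered from the samples in $R$ and a few others. For $\mu>0$, let $\mathcal S(\mu)$ be the set of the three powers of two in $[\mu,8\mu)$, and put $\mathcal S(0)\doteq\{0\}$.

**Lemma 2** (Compression). *For an accepted trial, let $\mu_R$ be the last coordinate of the solution of $\min_{\mathcal K}\Phi_R$. Then $S\in\mathcal S(\mu_R)$. Moreover, there is a set $J\subseteq I$ with $|J|\le2n+2$ and the following property. Whenever $J\subseteq J'\subseteq I$, imposing $g_i(x)\le\mu$ only for $i\in J'$ leaves the solutions of $\min_{\mathcal K}\Phi_R$ and $\min_{\mathcal K_S}\Psi$ unchanged.*

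**Proof.** If $M=0$, then $\mu_R=S=0$. Otherwise let $(x',\mu')$ minimize $\Phi_R$ on $\mathcal K_S$. Since $\Phi_R-k\mu^2$ is convex,

$$k(M-\mu')^2\le G\le64nM^2/\rho\le kM^2/4 .$$

So $M/2\le\mu'\le3M/2<S$. The constraint $\mu\le S$ is inactive, and strict convexity in $\mu$ gives $\mu_R=\mu'$. Hence $S\in\mathcal S(\mu_R)$.

For either program, drop the sampled constraints and consider the points that improve on its solution, by a lower objective or by an equal objective and a lower norm. These points form a convex subset of $\mathbb R^{n+1}$. It misses the intersection of the convex sets $\{g_i(x)\le\mu\}$, $i\in I$, and that intersection is nonempty. By Helly's theorem, it already misses the intersection of at most $n+1$ of them. Let $J$ collect these indices for the two programs. □

### 3.2. From the samples to the distribution

We now show that Algorithm 1 turns an empirical property of the pilot into a guarantee under $P$.

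**Proposition 1.** *Fix $q\ge0$ and a measurable function $h:\Delta\to[0,q]$. With probability at least $1-e^{-L}$, the following holds for every $D\ge0$. If*

$$\|\bar v\|^2+\tfrac19\|\bar v-h\|^2\le\|h\|^2+D, \tag{7}$$

*then the output of Algorithm 1 satisfies*

$$\phi_\varepsilon(\hat x)\le E[h^2]+\frac{10D}{9N}+\frac{kq^2}{90N}. \tag{8}$$

**Proof.** Write $z_i=g_i(\hat x)$, $z_i^\circ=g_i(x^\circ)$ and $Q=\sum_I(z_i^\circ-h_i)^2$.

*Step 1: deterministic inequalities.* Consider the vectors $((v_i)_{i\in I},\sqrt k\,\mu)$ such that $g_i(x)\le v_i\le\mu$ on $I$ for some $x\in X$. They form a convex set whose point of least norm is $(z^\circ,\sqrt kM)$. By (3),

$$\sum_I(z_i-z_i^\circ)^2+k(\hat\mu-M)^2\le Y. \tag{9}$$

The same set contains $((\bar v_i)_{i\in I},\sqrt k\,\bar\mu)$, where $\bar\mu$ is the $k$th largest entry of $\bar v$. This vector has norm at most $\|\bar v\|$. Hence

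$$\Phi(\xi^\circ)+\sum_I(z_i^\circ-\bar v_i)^2\le\|\bar v\|^2.$$

Since $(a+b)^2/10\le a^2+b^2/9$, condition (7) implies

$$\sum_I\big((z_i^\circ)^2-h_i^2\big)\le\sum_Th_i^2+D-kM^2-Q/10. \tag{10}$$

Next, $G\ge\Phi_R(\xi^\circ)-\Phi_R(\hat\xi)$ and $M^2-\hat\mu^2\le M^2/2+2(M-\hat\mu)^2$. Together with (9), these give

$$\sum_{I\setminus R}\big(z_i^2-(z_i^\circ)^2\big)\le Y+\rho G+(1-\rho)k(M^2-\hat\mu^2)\le3Y+G+kM^2/2. \tag{11}$$

*Step 2: comparison with an independent split.* Take the accepted trial and the set $J$ of Lemma 2. Let $U$ contain $J\setminus R$, and let it contain each other index of $I\setminus R$ independently with probability $\rho/(1-\rho)$. Let $W$ be the complement of $R\cup U$ in $\{1,\dots,N\}$. In particular $T\subseteq W$.

Define a second law $\Pr_0$ for the same objects. The samples and the pilot are as before. Independently of them, the $u_i$ are i.i.d. uniform, and each index is independently assigned to $R$, $U$ or $W$ with probabilities $\rho$, $\rho$ and $p\doteq1-2\rho$.

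Given the samples and the pilot, the actual law is obtained from $\Pr_0$ by three operations:

- conditioning on $T\subseteq W$, which has probability at least $p^{3k}\ge e^{-12\rho k}$;
- conditioning $(R,u)$ on acceptance, which has probability at least $1/2$;
- for given $(R,u)$, conditioning on $J\setminus R\subseteq U$, which has probability at least $\rho^{2n+2}$.

Consequently

$$\Pr\le2e^{12\rho k}\rho^{-(2n+2)}\,{\Pr}_0. \tag{12}$$

Put $\Lambda\doteq13\rho k$. In Step 3 we exclude six events, each of $\Pr_0$-probability at most $e^{-\Lambda}$. By (4) and (12), their union has actual probability at most $e^{-L}$.

*Step 3: concentration under $\Pr_0$.* Condition on the split, on $u$, and on the samples indexed by $R\cup U$. Minimize $\Phi_R$ with only the constraints indexed by $R\cup U$, and call the last coordinate of the solution $\tilde\mu$. For each $\tilde S\in\mathcal S(\tilde\mu)$, solve the hinge program with scale $\tilde S$, these constraints, and $\mu\le\tilde S$. Call the resulting point $\tilde x$, taking a fixed point of $X$ if the program is infeasible.

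Let $t$ be the $\varepsilon$-level of $\tilde x$, and put

$$B\doteq\max(\tilde S,q,t),\qquad y(\delta)\doteq\min(g(\tilde x,\delta),t),\qquad d\doteq y^2-h^2,\qquad m\doteq E[d].$$

The samples indexed by $W$ are still i.i.d. with law $P$. Let $\lambda=\eta/B^2$. The inequality $e^{s-s^2}\le1+s$, valid for $s\ge-1/2$, gives $E[e^{-\lambda d-\lambda^2d^2}]\le e^{-\lambda m}$. Also $d^2\le4B^2(y-h)^2$. By Markov's inequality, except with probability $e^{-\Lambda}$,

$$|W|\,m\le\sum_W\big[y_i^2-h_i^2+4\eta(y_i-h_i)^2\big]+B^2\Lambda/\eta. \tag{13}$$

For $B=0$ this is trivial. This accounts for at most three events. Under the actual law, Lemma 2 shows that one choice has $\tilde S=S$ and $\tilde x=\hat x$. From now on $t$, $B$, $y$ and $m$ refer to $S$ and $\hat x$.

Let $c_i,c_i'\in[0,B_0]$ be fixed, and let $\omega_i$ be independent Bernoulli variables of mean $\pi$. Hoeffding's lemma gives, except with probability $e^{-\Lambda}$,

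$$\sum\omega_i(c_i^2-c_i'^2)\le\pi\sum(c_i^2-c_i'^2)+\eta\sum(c_i-c_i')^2+B_0^2\Lambda/\eta .$$

Apply this conditionally on the samples and the pilot, with $B_0=\max(S,q)$. We obtain

$$\sum_{W\cap I}\big((z_i^\circ)^2-h_i^2\big)\le p\sum_I\big((z_i^\circ)^2-h_i^2\big)+\eta Q+B^2\Lambda/\eta. \tag{14}$$

Apply it again, conditioning also on $(R,u)$, with $B_0=S$ and $\pi=p/(1-\rho)$. Here $\hat\xi$, $Y$ and $G$ are defined under $\Pr_0$ from $(R\cap I,u)$, and (9) and (11) hold whether or not the trial is accepted. We obtain

$$\sum_{W\cap I}\big(z_i^2-(z_i^\circ)^2\big)\le(3+\eta)Y+G+kM^2/2+B^2\Lambda/\eta. \tag{15}$$

Finally, $N-|W|$ is binomial with mean $2\rho N$. So $|W|\ge0.9N$, except with probability $e^{-N/20}\le e^{-\Lambda}$.

*Step 4: conclusion.* For $i\in T$, the bracket in (13) is at most $t^2-h_i^2+4\eta B^2$. For $i\in I$, we use $(z_i-y_i)^2\le z_i^2-y_i^2$ and $8\eta\le1$ to get

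$$y_i^2+4\eta(y_i-h_i)^2\le z_i^2+8\eta(z_i-h_i)^2\le z_i^2+16\eta(z_i-z_i^\circ)^2+16\eta(z_i^\circ-h_i)^2 .$$

Insert these bounds in (13), and use (9), (10), (14) and (15). The sum $\sum_Th_i^2$ receives the coefficient $p-1\le0$, and $Q$ receives the coefficient $17\eta-p/10\le0$. What remains is

$$|W|\,m\le D-kM^2/4+4(Y+G)+3kt^2+12\eta kB^2+3B^2\Lambda/\eta .$$

By acceptance and (4), $4(Y+G)\le16\rho kB^2\le\eta kB^2$. Also $3\Lambda/\eta=39\eta k$ and $B^2\le16M^2+q^2+t^2$. Therefore

$$|W|\,m\le D-kM^2/4+3kt^2+52\eta k(16M^2+q^2+t^2)\le D+4kt^2+kq^2/100 .$$

The last expression is nonnegative, so $m$ is at most that expression divided by $0.9N$. By (2), $\phi_\varepsilon(\hat x)=E[h^2]+m-\varepsilon t^2$. Since $4k/(0.9N)\le\varepsilon$, (8) follows. □

### 3.3. The pilot and the main result

Let $\mathcal L$ be either $X$ or a finite nonempty subset of $X$. Let $\mathcal V$ consist of the vectors obtained from $(g_1(x),\dots,g_N(x))$, $x\in\mathcal L$, by setting at most $k$ entries to zero.

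The *star pilot* on $\mathcal L$ is built in two steps. First choose $v^1\in\mathcal V$ of least norm. Then choose $\bar v=(1-\lambda)v^1+\lambda v^2$ of least norm over $\lambda\in[0,1]$ and $v^2\in\mathcal V$. Let $T_0$ be the union of the two sets of zeroed indices. Convexity of $g$ shows that this is a pilot.

For $\mathcal L=X$, both minima exist by Assumption 1. In the second one, if $\|v^2\|\to\infty$ along a minimizing sequence, then $\lambda\to0$, and nonnegativity of the entries shows that $\bar v=v^1$ is optimal.

The next lemma is the known geometric property of the star procedure [15,16]. We include its short proof.

**Lemma 3.** *Every $v\in\mathcal V$ satisfies $\|\bar v\|^2+\frac19\|\bar v-v\|^2\le\|v\|^2$.*

**Proof.** Put $\Gamma=\|v\|^2-\|\bar v\|^2$. From

$$\|\bar v\|^2\le\|(v^1+v)/2\|^2\le\|v\|^2-\|v-v^1\|^2/4$$

we get $\|v-v^1\|\le2\sqrt\Gamma$. Applying (3) to the segment $[v^1,v^2]$ gives $\|\bar v-v^1\|^2\le\|v^1\|^2-\|\bar v\|^2\le\Gamma$. Hence $\|v-\bar v\|\le3\sqrt\Gamma$. □

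**Theorem 2.** *Let $X$ and $g$ be as in Section 1.1, with Assumption 1. Let $\varepsilon\in(0,1)$, $\alpha\in(0,1/2]$ and*

$$N\ge C\,\frac{n+\ln(1/\alpha)}{\varepsilon}.$$

*Let $\hat x$ be the output of Algorithm 1 with the star pilot on a fixed set $\mathcal L$ as above. Then, for every distribution $P$, with probability at least $1-\alpha$,*

$$\phi_\varepsilon(\hat x)\le\inf_{x\in\mathcal L}\phi_{\varepsilon/24}(x).$$

*In particular, the choice $\mathcal L=X$ gives (1).*

**Proof.** Take $L=\ln(2/\alpha)$, and choose $C$ so that (4) holds. Fix $x^*\in\mathcal L$ and put $\beta=k/(2N)$, so that $\beta\ge\varepsilon/12$. Let $q$ be the $\beta$-level of $x^*$, let $\mathcal O$ be a $\beta$-tail of $x^*$, and set

$$h(\delta)\doteq g(x^*,\delta)\,1_{\delta\notin\mathcal O}. \tag{16}$$

By Chernoff's bound, at most $k$ samples fall in $\mathcal O$, except with probability $e^{-k/6}\le e^{-L}$. In that case the vector $h$ belongs to $\mathcal V$, and Lemma 3 gives (7) with $D=0$. By Proposition 1, with probability at least $1-2e^{-L}=1-\alpha$,

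$$\phi_\varepsilon(\hat x)\le\phi_\beta(x^*)+\beta q^2/45\le\phi_{\beta/2}(x^*)\le\phi_{\varepsilon/24}(x^*).$$

The middle inequality holds because restoring half of $\mathcal O$ adds at least $\beta q^2/2$ to the cost.

The law of $\hat x$ does not depend on $x^*$. Along a sequence of points $x^*$ whose trimmed costs decrease to the infimum, the events $\{\phi_\varepsilon(\hat x)\le\phi_{\varepsilon/24}(x^*)\}$ decrease. Their intersection therefore has probability at least $1-\alpha$. □

**Remark 2.** Replacing $g$ by $g^{s/2}$ gives the same theorem for $E[g^s]$, for every $s\ge2$ and with the same constant. Remark 1 shows that it fails for $s=1$.

## 4. Computation by convex programming

Algorithm 1 solves a bounded number of convex programs on average, but the star pilot on $X$ is a combinatorial problem.

On a finite set $\mathcal L$ the star pilot is easy to compute. The vector $v^1$ is found by sorting. For given $x\in\mathcal L$ and $\lambda$, the best entries of $v^2$ to set to zero are those with the $k$ largest values of $2(1-\lambda)v_i^1g_i(x)+\lambda g_i(x)^2$. These values are affine in $\lambda$, so only $O(N^2)$ orderings occur, and each leaves a scalar quadratic to minimize.

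We shall fill $\mathcal L$ by means of ordinary empirical minimization, in the manner of the pool of experts of [17]. Let $\bar x$ minimize $\sum_ig_i(x)^2$ on $X$, and put $\bar z_i=g_i(\bar x)$. The *plain pilot* takes for $T_0$ the indices of the $2k$ largest $\bar z_i$, and for $\bar v$ the vector $\bar z$ with these entries set to zero.

**Lemma 4.** *Assume (4), and fix $x^*\in X$ with $\phi(x^*)<\infty$. Define $h$ as in (16), and put $r=g(x^*,\cdot)^2-h^2$. With probability at least $1-2e^{-L}$, Algorithm 1 with the plain pilot gives*

$$\phi_\varepsilon(\hat x)\le E[h^2]+\frac5{9N}\sum_ir_i+\frac1{45}E[r]. \tag{17}$$

**Proof.** Let $O$ be the set of indices of the samples in $\mathcal O$. As before, $|O|\le k$ except with probability $e^{-L}$. Let $\nu$ be the $2k$th largest $\bar z_i$, and put

$$d_i=\bar z_i^2+(\bar z_i-g_i(x^*))^2,\qquad e_i=\bar v_i^2+\tfrac19(\bar v_i-h_i)^2 .$$

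We bound $e_i$ on four sets of indices.

- Outside $O\cup T_0$, we have $e_i\le d_i$.
- On $O\cap T_0$, we have $e_i=0$.
- On $O\setminus T_0$, we have $e_i\le\frac{10}9\nu^2$.
- On $T_0\setminus O$, the inequality $h_i^2\le9(\bar z_i-h_i)^2+\frac98\bar z_i^2$ gives $e_i\le d_i-\frac78\nu^2$.

Since $|T_0\setminus O|\ge2|O\setminus T_0|$, it follows that $\sum_ie_i\le\sum_{i\notin O}d_i$.

Apply (3) to the convex set of Assumption 1. This gives $\sum_id_i\le\|h\|^2+\sum_ir_i$. On $O$ we have $d_i\ge r_i/2$. Hence (7) holds with $D=\frac12\sum_ir_i$. Now use Proposition 1 and $E[r]\ge\beta q^2$. □

**Theorem 3.** *Under the hypotheses of Theorem 2 on $X$, $g$, $\varepsilon$ and $\alpha$, guarantee (1) can be achieved for every $P$ with either of the following:*

*(a) $O((n+\ln(1/\alpha))/\varepsilon)$ samples and an expected number $O(\alpha^{-5})$ of convex programs;*

*(b) $O(n\ln(1/\alpha)/\varepsilon)$ samples and an expected number $O(\ln(1/\alpha))$ of convex programs.*

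*Each program has at most $n+1$ variables and is solved exactly. The number of other arithmetic operations and evaluations of $g$ is polynomial in the numbers of samples and programs.*

**Proof.** Fix $x^*\in X$ with $\phi(x^*)<\infty$; if there is none, (1) is trivial. We construct a list $\mathcal L$ that, with high probability, contains a point $x$ with $\phi_{\varepsilon/24}(x)\le\phi(x^*)$. We then apply Theorem 2 to $\mathcal L$, with fresh samples. The construction does not use $x^*$, so we can pass to the infimum as before.

(a) Put $L=\ln(7/\alpha)$ and $\varepsilon_1=\varepsilon/48$. Let $N_1$ be the least sample size satisfying (4) at level $\varepsilon_1$. Draw $4N_1$ samples, and choose $\lceil Le^{4L}\rceil$ independent uniformly random subsets of size $N_1$. On each subset, run Algorithm 1 at level $\varepsilon_1$ with the plain pilot. Let $\mathcal L$ be the set of outputs.

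Put $\beta_0=L/N_1\le\varepsilon_1$. Let $q_0$ be the $\beta_0$-level of $x^*$, and let $\mathcal O_0$ be a $\beta_0$-tail. Except with probability $e^{-L}$, at most $8L\le N_1$ samples fall in $\mathcal O_0$. Each subset then avoids them with probability at least $(2/3)^{8L}\ge e^{-4L}$. So some subset avoids them, except with further probability $e^{-L}$.

Condition on the subsets and on which samples lie in $\mathcal O_0$. The first avoiding subset is then an i.i.d. sample from $P'=P(\cdot\mid\mathcal O_0^c)$. Apply Lemma 4 to $P'$, marking its quantities by primes. Since $0\le r\le q_0^2$, Chernoff's bound gives

$$\sum_ir_i\le(e-1)N_1E'[r]+q_0^2L,$$

except with probability $e^{-L}$. As $\frac59(e-1)+\frac1{45}<1$, the output $x$ for this subset satisfies $\phi'_{\varepsilon_1}(x)\le\phi'(x^*)+\beta_0q_0^2$. Discarding $\mathcal O_0$ as well, we obtain

$$\phi_{2\varepsilon_1}(x)\le(1-\beta_0)\phi'_{\varepsilon_1}(x)\le\phi_{\beta_0}(x^*)+\beta_0q_0^2\le\phi(x^*).$$

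The list fails with probability at most $5e^{-L}$. Allowing $2e^{-L}$ for the final application of Theorem 2 gives a total of $\alpha$.

(b) Run Algorithm 1 with the plain pilot at level $\varepsilon/24$, with $L=\ln40$. This takes $O(n/\varepsilon)$ samples. By Markov's inequality, the sample mean of $r$ is at most $1.7E[r]$ with probability at least $0.41$. By (17), the output then satisfies $\phi_{\varepsilon/24}(x)\le\phi(x^*)$ with probability at least $1/3$. Let $\mathcal L$ collect the outputs of $\lceil3\ln(2/\alpha)\rceil$ independent runs. The list fails with probability at most $\alpha/2$, and we allow $\alpha/2$ for the final step. □

## 5. Examples

### 5.1. Uncertain least squares and other norms

Theorems 2 and 3 apply to $g=\|A(\delta)x-y(\delta)\|$ on $X=\mathbb R^n$, for any measurable $A$ and $y$. This covers the interpolation and receding-horizon problems of [1], with no a-priori ball. Theorem 2 remains informative when rational uncertainty has poles and $\phi$ is infinite everywhere.

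The norm may be arbitrary. For $g=\|A(\delta)x\|_\infty$ with $n=2$ and any number of rows, every centrally symmetric convex polygon is a sublevel set. The P-dimension is then infinite, but the sample size in Theorem 2 is unchanged.

### 5.2. Bounded costs and uncertain constraints

If $g\le1$ on $X\times\Delta$, the discarded event contributes at most $\varepsilon$. Thus $O((n+\ln(1/\alpha))/\varepsilon)$ samples give the untrimmed bound $\phi(\hat x)\le\phi^*+\varepsilon$ with probability $1-\alpha$, with no dependence on a Lipschitz constant.

Suppose instead that $X$ is compact and $g=\max(c(x,\delta),0)$, where the convex constraint $c\le0$ is robustly feasible in $X$. Then $\phi^*=0$, and (1) says that $\hat x$ violates the constraint with probability at most $\varepsilon$. This is the feasibility guarantee of the scenario approach [3], up to the constant.

### 5.3. The relative scale

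Let $X$ be compact and let $f(\cdot,\delta)$ be any finite convex function. Suppose a number $V$ is known such that $w\doteq(f-\min_Xf(\cdot,\delta))/V$ lies in $[0,1]$ on $X$. Apply Theorem 2 to $g=(w+1/\varepsilon)_+$ at level $\varepsilon^2/4$.

The discarded event contributes at most $1$. Expanding the squares gives, for all $x\in X$,

$$\frac2\varepsilon E[w(\hat x,\delta)]\le\frac2\varepsilon E[w(x,\delta)]+2 .$$

So, with probability $1-\alpha$, the point $\hat x$ is an $\varepsilon$-near minimizer in the relative scale $V$ after $O((n+\ln(1/\alpha))/\varepsilon^2)$ samples. When $V$ is known, this gives the guarantee of [1] for all such convex costs, without the factor $\ln(1/\varepsilon)$.

## 6. Conclusions

For finite nonnegative convex residuals satisfying Assumption 1, the optimal mean-square cost can be matched outside an event of probability $\varepsilon$ from $O((n+\ln(1/\alpha))/\varepsilon)$ samples, whatever the distribution. This order cannot be improved, even for scalar least squares. Mean-square design thus admits a guarantee of the same form and order as worst-case scenario design.

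The constants were chosen to simplify the proofs and are far too large for practical use. Finding usable constants, and treating the criteria $E[g^s]$ with $1\le s<2$, are left open.
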